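# Limits of Stochastic Mirror Descent for Entropic Optimal Transport: Lower Bounds for Non-Adaptive Sampling and Near-Optimal Mirror Functions on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The PDASMD algorithm of Luo, Xie and Huo approximates $n\times n$ optimal transport (OT) from $\widetilde{\mathcal O}(n/\epsilon)$ row gradients of the entropic semi-dual, that is, in $\widetilde{\mathcal O}(n^2/\epsilon)$ operations. Its authors ask whether a better mirror function can reduce the parameter $\gamma=n$ in their analysis.

We show that the worst-case rate is optimal, up to logarithms, among methods that sample rows non-adaptively and see the cost only through row values and gradients of inverse-polynomial accuracy. At the standard regularization, every such method needs $\Omega(n/\epsilon)$ row gradients when $\epsilon$ lies between $1/n$ and a small constant. For general $\ell_\infty$-smooth finite sums we prove a corresponding bound with exact gradients, again for non-adaptive sampling.

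We then determine how much a mirror function can gain when the target points form a grid in fixed dimension $d$. For the $\ell_1$ cost, the smallest range of a mirror function over the dual potentials has order $1$, $\log n$ and $n^{1-2/d}$ for $d=1$, $d=2$ and $d\ge3$, and quadratics attain it. For the squared Euclidean cost it has order $1$ for $d\le3$ and $n^{1-4/d}$ for $d\ge5$, while quadratics need order $n^{1-3/d}$ for $d\ge4$.

## 1 Introduction

This paper studies how far stochastic first-order methods for optimal transport can be pushed. Section 1.1 recalls the problem and the result that we examine. Section 1.2 discusses related work and lists our results.

### 1.1 Optimal Transport and Its Semi-Dual

Let $C\in[0,1]^{n\times n}$, and let $p,q$ lie in the simplex $\Delta_n$. The OT problem is
$$
\min_{X\in\mathcal U(p,q)}\langle C,X\rangle,\qquad \mathcal U(p,q)=\{X\ge0: X\mathbf 1=p,\ X^T\mathbf 1=q\}.
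$$
A random plan $\widehat X\in\mathcal U(p,q)$ is an *$\epsilon$-solution* if its expected cost exceeds the minimum by at most $\epsilon$.

Entropic regularization with parameter $\eta$ leads, up to an additive constant, to the semi-dual objective
$$
\phi(\lambda)=\sum_{i=1}^n p_i\sigma_i(\lambda)-\langle q,\lambda\rangle,\qquad \sigma_i(\lambda)=\eta\log\sum_{j=1}^n e^{(\lambda_j-C_{ij})/\eta}.\tag{1}
$$
The standard choice is $\eta=\epsilon/(4\log n)$ [3]. We call $\nabla\sigma_i(\lambda)$ a *row gradient*. Evaluating one takes $\Theta(n)$ operations.

Genevay et al. [10] proposed minimizing (1) by stochastic methods. Luo, Xie and Huo [19] designed PDASMD, a primal-dual form of Katyusha [2] in the $\ell_\infty$ norm, and reported a bound of $\mathcal O(n\sqrt{\log n}/\epsilon)$ row gradients. Their analysis involves the smoothness $\gamma$ of a mirror function, which equals $n$ for their choice. They leave open whether it can be reduced, and they point out that $\gamma=\mathcal O(\sqrt n)$ would benefit their batch algorithm.

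### 1.2 Literature Review

Table 1 places our lower bounds among earlier results.

**Table 1.** Numbers of component gradients, without logarithmic factors. There are $m$ components in dimension $n$, and $\kappa=LR^2/\epsilon$ for smoothness $L$ and radius $R$.

| Reference | Problem | Algorithms | Bound |
|---|---|---|---|
| [11] | $\ell_\infty$, $m=1$, $\kappa\le n$ | deterministic | $\Omega(\kappa)$ |
| [27] | $\ell_2$, large dimension | randomized | $\Omega(m+\sqrt{m\kappa})$ |
| [19] | $\ell_\infty$, $m=n$ | PDASMD | $\mathcal O(n\sqrt\kappa)$ |
| This paper | $\ell_\infty$, $m=n$, $\kappa\le n^2$ | non-adaptive sampling | $\Omega(n\sqrt\kappa)$ |
| [19] | OT | PDASMD | $\mathcal O(n/\epsilon)$ |
| This paper | OT, standard $\eta$, $\epsilon\ge1/n$ | non-adaptive sampling, finite accuracy | $\Omega(n/\epsilon)$ |

Four lines of work are relevant.

- **Euclidean finite sums.** The bounds of [4, 12, 16] restrict how iterates are formed. The bound of Woodworth and Srebro [27] has no such restriction, but its dimension exceeds the number of queries. In (1) the dimension is $n$, while the number of queries is about $n/\epsilon$. From Lan and Zhou [16] we borrow the idea of giving components separate blocks of variables and exploiting a fixed sampling law.

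- **Non-Euclidean lower bounds.** Guzmán and Nemirovski [11] showed that acceleration fails in $\ell_\infty$, by locally smoothing a maximum with staggered offsets. Randomized bounds in non-Euclidean settings appear in [8, 18]. Our general instance also smooths a maximum. We randomize its offsets in the spirit of the isolation lemma [21], and we reduce to guessing hidden bits in the spirit of [5].

- **Transport and matching.** There are lower bounds for particular algorithms such as Sinkhorn [13]. A row gradient at $\eta=0$ is a demand query in the sense of Nisan [22], and [20, 22] prove lower bounds for matching with few rounds of such queries. We know of no published superlinear bound for row gradients of (1).

- **Mirror functions.** A function that is $1$-strongly convex in $\ell_\infty$ has range $\Omega(n)$ on the unit cube; see [23]. This fact limits one analysis on one domain, and it leaves room for other algorithms and smaller domains. Optimal mirror functions are tied to online learning rates in [25]. The possible suboptimality of quadratic ones is studied in [17], and Sobolev preconditioning is used for OT in [14].

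**Our Contribution.** There are three results.

- For $\ell_\infty$-smooth finite sums with exact gradients, the convergence theorem of PDASMD with $\gamma=n$ is optimal up to one logarithm among methods with non-adaptive sampling. Remark 1 gives the range of parameters.

- On actual OT instances, such methods need $\Omega(n/\epsilon)$ row gradients at the standard $\eta$ and inverse-polynomial accuracy, for $1/n\le\epsilon\le\epsilon_0$. The bound is tight in this model and places no restriction on the iterates.

- For two standard costs on grids, we find the best range of a mirror function up to constants, except in one critical dimension. The thresholds $d=2$ and $d=4$ are familiar from statistical OT [1, 7], and up to logarithms the unrestricted exponents are those suggested by [25]. What we add is the exact orders and a polynomial gap between quadratic and general mirror functions.

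**Paper Organization.** Section 2 states the oracle lower bounds. Section 3 treats mirror functions on grids. Section 4 discusses limitations. All proofs of the theorems are in the appendices.

## 2 Lower Bounds for Non-Adaptive Sampling

### 2.1 Definition and Notation

We write $t_+=\max\{t,0\}$. A convex function is $L$-smooth if its gradient is $L$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. A *query* is a pair $(i,\lambda)$, and its answer is the value and gradient of component $i$ at $\lambda$. A full gradient counts as one query per component.

**Definition 1 (Non-adaptive sampling).** A randomized algorithm that makes queries $(i_1,\lambda_1),\dots,(i_N,\lambda_N)$ *samples non-adaptively* if $(i_1,\dots,i_N)$ is determined by the public data and the random seed. The points $\lambda_t$ and the output may be arbitrary measurable functions of the seed and the earlier answers.

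This covers uniform sampling, importance sampling with fixed weights, cyclic passes, random reshuffling and full gradients. It permits any momentum, mirror function, memory and amount of computation.

### 2.2 General Formulation and Lower Bound

The general problem in [19] is
$$
\min f(x)\quad\text{subject to}\quad Ax=b\in\mathbb R^n,\tag{2}
$$
with $f$ strongly convex on a closed convex domain. We denote its value by $f^*$. Its dual objective is
$$
\phi(\lambda)=\langle\lambda,b\rangle+\max_x\{-f(x)-\langle\lambda,Ax\rangle\}.
$$

**Assumption 1.** We have $\phi=\frac1m\sum_{i=1}^m\phi_i$, where each $\phi_i$ is convex and $L$-smooth. Moreover, $\phi$ has a minimizer with $\|\lambda^*\|_\infty\le R$.

The public data are $m,n,L,R,A,b$ and the domain of $f$. The *error* of a dual output $\widehat\lambda$ is $\mathbb E\phi(\widehat\lambda)-\min\phi$. The error of a primal output $\widehat x\in\operatorname{dom}f$ is
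$$
f(\mathbb E\widehat x)-f^*+R\,\|A\,\mathbb E\widehat x-b\|_1 ,
$$
which combines the two quantities bounded in [19, Theorem 1].

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Suppose that $k=\max\{2,\lceil18N/m\rceil\}$ is at most $n$. For every algorithm that makes $N$ exact queries and samples non-adaptively, there is a problem (2) satisfying Assumption 1 on which the error is at least
$$
\frac{c\,LR^2}{\log(k+1)}\,\min\Big\{\frac1k,\ \frac{n}{mk^2}\Big\}.
$$
This holds for primal outputs and for dual outputs.

The proof is given in Appendix B. In our instances each $\phi_i$ is either zero or a maximum over its own block of primal variables. The theorem remains true if the oracle also returns the maximizer, so each primal point averaged by PDASMD costs $m$ queries.

**Remark 1.** With $S$ epochs of length $m$, PDASMD makes $\Theta(mS)$ queries. The error bound in [19] is then $\mathcal O(LR^2(1+\gamma/m)/S^2)$. If $m\le n$ and $n/m\le S\le c'n$ for a small absolute constant $c'$, Theorem 1 gives
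$$
\Omega\Big(\frac{LR^2\,n}{mS^2\log(S+1)}\Big).
$$
So the bound with $\gamma=n$ is optimal up to $\log(S+1)$. Taking $m=S=\lceil\sqrt n\rceil$ shows that no method with non-adaptive sampling satisfies it with $\gamma=o(n/\log n)$, whether or not the method uses a mirror function.

### 2.3 Applying to Optimal Transport

A bound for a general class need not hold for the special functions in (1), so we treat OT separately. Now $p,q,\eta$ are public, and $C$ is accessible only through queries.

**Definition 2 ($\delta$-accurate oracle).** On query $(i,\lambda)$, a $\delta$-accurate oracle returns a pair $(s,g)$ with $|s-\sigma_i(\lambda)|\le\delta$ and $\|g-\nabla\sigma_i(\lambda)\|_1\le\delta$.

**Theorem 2.** Let $\epsilon,\eta>0$ and $\delta\in(0,1]$. Set
$$
\omega=\eta\log\frac{2n}{\delta},\qquad k=\min\Big\{n-1,\ \Big\lfloor\frac1{129(\epsilon+\omega)}\Big\rfloor\Big\},
$$
and assume $k\ge2$. Consider an algorithm that makes $N$ queries and samples non-adaptively. Suppose that one of the following guarantees holds for all marginals, all $C\in[0,1]^{n\times n}$ and all $\delta$-accurate oracles:

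- it returns an $\epsilon$-solution of OT;
- it returns $\widehat\lambda$ with $\mathbb E\phi(\widehat\lambda)-\min\phi\le\epsilon$.

Then $N>nk/18$.

**Corollary 1.** Fix $\alpha\ge3$, and let $\eta=\epsilon/(4\log n)$ and $\delta=n^{-\alpha}$. There is $\epsilon_0>0$ such that, for $1/n\le\epsilon\le\epsilon_0$, the optimal number of queries for finding an $\epsilon$-solution with non-adaptive sampling is $\Theta(n/\epsilon)$. The constants depend only on $\alpha$.

Both statements are proved in Appendix C.

**Remark 2.** PDASMD belongs to this model. It samples rows from a fixed law, its plans are averages of scaled row gradients, and its rounding step does not read $C$. Hence any variant that keeps these features and tolerates gradient errors of size $n^{-\alpha}$ needs $\Omega(n^2/\epsilon)$ operations, at $\Theta(n)$ operations per row gradient.

**Remark 3.** Some limit on accuracy is necessary. From one exact answer, an algorithm can recover a whole row of $C$ by taking logarithms of exponentially small entries. The oracle in our proof only drops the negligible terms of the sum in (1), as underflow does.

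### 2.4 Batch Implementation

The same bound limits parallel speed-up.

**Corollary 2.** In the setting of Corollary 1, a method with non-adaptive sampling and at most $B$ queries per round needs $\Omega(n/(B\epsilon))$ rounds. A method that uses $\mathcal O(1)$ distinct points $\lambda$ per round needs $\Omega(1/\epsilon)$ rounds, even if it chooses rows adaptively.

The first claim is immediate. For the second, query all $n$ rows at each point that the method uses. This simulation samples non-adaptively, so Corollary 1 applies to it.

## 3 Mirror Functions for Costs on a Grid

The costs in Theorem 2 have no low-dimensional structure. The experiments in [19], however, use the $\ell_1$ distance between pixels. We now determine what a better mirror function can offer for such costs.

Fix $d\ge1$. Let the target points form the grid $Y=\{0,2^{-J},\dots,1\}^d$ with $J\ge1$, so that $n=(2^J+1)^d$. The source points $x_1,\dots,x_n\in[0,1]^d$ are arbitrary, and the marginals are positive. We consider the costs
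$$
c_1(x,y)=\|x-y\|_1,\qquad c_2(x,y)=\tfrac12\|x-y\|_2^2.
$$
Constants in this section may depend on $d$.

If $\lambda^*$ minimizes (1), the first-order condition shows that the potential $v=\lambda^*-\eta\log q$ has the form
$$
v(y)=-\eta\log\sum_i e^{-(c(x_i,y)+\theta_i)/\eta}\tag{3}
$$
for some $\theta\in\mathbb R^n$. After a constant is added, $v$ therefore lies in the corresponding convex set
$$
K_1=\{v\in\mathbb R^Y:\ |v(0)|\le1,\ |v(y)-v(y')|\le\|y-y'\|_1\},
$$
$$
K_2=\{\tfrac12\|\cdot\|_2^2-u:\ u\in U\}.
$$
Here $U$ consists of the restrictions to $Y$ of convex functions on $[0,1]^d$ that satisfy $|u(0)|\le1$ and have a subgradient in $[0,1]^d$ at every point.

Up to additive constants, no smaller closed sets serve all instances and all $\eta$. Indeed, every function (3) is optimal for the marginals of the plan with entries $q_ye^{(v(y)-c(x_i,y)-\theta_i)/\eta}$. Letting $\eta\to0$ recovers every member of $K_1$, with the $x_i$ equal to the grid points. It also recovers every member of $K_2$, with the $x_i$ equal to subgradients of $u$ at the grid points.

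In [19], $\gamma$ serves to bound a Bregman divergence from the starting point. For minimizing (1) over $K$, the following quantity plays that role.

**Definition 3 (Mirror range).** A *mirror function* is a differentiable $w:\mathbb R^Y\to\mathbb R$ that is $1$-strongly convex with respect to $\|\cdot\|_\infty$. We set
$$
\Gamma(K)=\inf_w\Big(\max_Kw-\min_Kw\Big).
$$
We write $\Gamma_{\rm quad}(K)$ for the infimum over quadratic mirror functions.

**Theorem 3.** For fixed $d$, the mirror ranges have the following orders.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| $\Gamma(K_1)$ and $\Gamma_{\rm quad}(K_1)$ | $\Theta(1)$ | $\Theta(\log n)$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/2})$ | $\Theta(n^{1-2/d})$ |
| $\Gamma_{\rm quad}(K_2)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\log^2n)$ | $\Theta(n^{1/4})$ | $\Theta(n^{1-3/d})$ |
| $\Gamma(K_2)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\mathcal O(\log^2n)$ | $\Theta(n^{1-4/d})$ |

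The proof is given in Appendix D. In particular, a range of $\mathcal O(\sqrt n)$ is possible for $c_1$ exactly when $d\le4$. For $c_2$ it is possible exactly when $d\le8$, and with quadratics exactly when $d\le6$.

**Remark 4.** Requiring a smooth mirror function, as [19] does, forces the quadratic order. Suppose that $w$ is $\gamma$-smooth in some norm $\|\cdot\|$ in which $K$ has diameter at most $1$. By Alexandrov's theorem, $w$ has a Hessian $Q$ at some point, and
$$
\|v\|_\infty^2\le v^TQv\le\gamma\|v\|^2 .
$$
The quadratic $\frac12(v-v_0)^TQ(v-v_0)$ with $v_0\in K$ then shows that $\gamma\ge2\Gamma_{\rm quad}(K)$.

**Corollary 3.** Let $K$ be $K_1$ or $K_2$, according to the cost. Let $\epsilon\le1$ and $\eta=\epsilon/(4\log n)$. With a suitable mirror function, non-Euclidean Katyusha minimizes (1) to expected error $\epsilon$ using
$$
\mathcal O\Big(\frac n{\sqrt\epsilon}+\frac{\sqrt{n\,\Gamma(K)\log n}}{\epsilon}\Big)
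$$
exact row gradients and inner iterations.

The proof is given in Appendix E. For planar images with cost $c_1$, the second term is $\mathcal O(\sqrt n\log n/\epsilon)$, and the mirror function is essentially the Dirichlet energy of the grid. The corollary concerns the semi-dual objective and does not count the cost of the proximal steps.

## 4 Discussion and Future Study

Within the model of Section 2, the worst-case rate of PDASMD can be improved by logarithmic factors only. On grids, a suitable mirror function reduces the leading term of the iteration bound polynomially in $n$.

Our oracle bounds do not cover methods that read columns of $C$, change $\eta$, or choose rows from past answers, apart from the second claim of Corollary 2. Stochastic Sinkhorn is one such method. The hard instance also has a non-uniform target marginal, and we do not know the corresponding bound when both marginals are uniform.

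Two questions remain about mirror functions. We have not found the exact order of $\Gamma(K_2)$ for $d=4$. In addition, our non-quadratic mirror function is built from exponentially large nets, and an efficiently computable one would be valuable.

## Appendix A: A Guessing Problem with Window Queries

Theorems 1 and 2 both reduce to the following problem.

There are $a$ disjoint blocks, each with $k\ge2$ coordinates. Coordinate $j$ carries bits $B_{j1},\dots,B_{jk}$. All bits are independent and equal $1$ with probability $1/k$. Define
$$
g_s=\frac12+\frac s{2k},\qquad G_j=\max\big(\{0\}\cup\{g_s:B_{js}=1\}\big),\qquad z_j=G_j-\frac14 .
$$
Call $j$ *good* if $G_j>0$. Then $z_j\in[\frac14,\frac34]$ when $j$ is good, and $z_j=-\frac14$ otherwise.

A guess $y\in\mathbb R$ for coordinate $j$ incurs the loss
$$
\operatorname{err}_j(y)=\begin{cases}(\frac14-y)_+&\text{if } j\text{ is good},\\ y_+&\text{otherwise.}\end{cases}
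$$
Checking the two cases gives
$$
(z_j)_+-z_jt\ \ge\ \operatorname{err}_j(t/4)\qquad\text{for }t\in[0,1].\tag{4}
$$

A *window query* names a block, a vector $\lambda\in\mathbb R^k$ and a number $M_0$. Let $M=\max\{M_0,\max_j(\lambda_j+G_j)\}$, where $j$ ranges over the block. The answer lists all pairs $(j,G_j)$ in the block with $\lambda_j+G_j\ge M-\frac1{2k}$. This answer determines $M$.

**Lemma 1.** Suppose that a randomized procedure makes a bounded number of window queries, $T$ in expectation, and outputs guesses $y_j$. Then
$$
\mathbb E\sum_j\operatorname{err}_j(y_j)\ge\frac{ak-9T}{16}.
$$

*Proof.* We answer the queries by reading bits only when they are needed. Given the seed and the bits read so far, the unread bits remain independent with their original law.

Consider one query. Give the bit $B_{js}$ the score $\lambda_j+g_s$, and let $M_1=\max\{M_0,\max_j\lambda_j\}$. Scan the bits of score at least $M_1$ in decreasing order of score, and stop at the first bit equal to $1$. Its score is $M$. If there is no such bit, then $M=M_1$. The scan ends no later than the first newly read $1$, so it reads at most $k$ new bits in conditional expectation.

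Next, read all bits with score in $[M-\frac1{2k},M]$. Each coordinate has at most two of them, so this step reads at most $2k$ bits.

All bits of score at least $M-\frac1{2k}$ are now known, and they determine the answer. If one of them equals $1$ for coordinate $j$, then $G_j$ is known. Otherwise $j$ is listed exactly when $\lambda_j\ge M-\frac1{2k}$. In that case all its bits are known to be zero, so $G_j=0$.

In total, at most $3kT$ bits are read in expectation. Each newly read bit equals $1$ with conditional probability $1/k$, so at most $3T$ ones are read in expectation. The expected number of coordinates with more than $k/2$ bits read is at most $6T$.

Call a coordinate *open* if at most $k/2$ of its bits have been read and all of these are zero. At the end, at least $ak-9T$ coordinates are open in expectation.

An open coordinate fails to be good with conditional probability $(1-1/k)^r$, for some $r\in[k/2,k]$. This probability lies in $[\frac14,e^{-1/2}]$, so both cases have probability at least $\frac14$. The conditional expected loss on the coordinate is therefore at least
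$$
\tfrac14\big((\tfrac14-y_j)_++(y_j)_+\big)\ge\tfrac1{16}.
$$
Summing over the open coordinates proves the lemma. ∎

## Appendix B: Proof for Theorem 1

We first construct a smooth maximum that depends only on its nearly maximal entries. Let $\omega>0$ and $\beta=1/\log(k+1)<1$. For $x=(x_0,\dots,x_k)\in\Delta_{k+1}$ and $v\in\mathbb R^k$, put $v_0=0$ and define
$$
h(x)=\frac{\omega}{1+\beta}\sum_{j=0}^kx_j^{1+\beta},\qquad H(v)=\max_{x\in\Delta_{k+1}}\Big\{\sum_{j=0}^kv_jx_j-h(x)\Big\}.
$$

**Lemma 2.** We have $0\le h\le\omega$, and $H$ is $(e\log(k+1)/\omega)$-smooth. The maximizer is supported on the indices with $v_j\ge\max_lv_l-\omega$.

*Proof.* The bounds on $h$ are clear. For $x$ in the relative interior of the simplex and any vector $\xi$, Cauchy–Schwarz gives
$$
\|\xi\|_1^2\le\sum_jx_j^{1-\beta}\sum_jx_j^{\beta-1}\xi_j^2\le(k+1)^\beta\,\frac{\xi^T\nabla^2h(x)\xi}{\omega\beta}.
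$$
Since $(k+1)^\beta=e$, the function $h$ is $(\omega\beta/e)$-strongly convex in $\|\cdot\|_1$. The smoothness of $H$ follows by conjugacy.

If $x_j>0$ at the maximizer, optimality gives $v_j-\omega x_j^\beta\ge v_l-\omega x_l^\beta$ for all $l$. Hence $v_j\ge v_l-\omega$. ∎

We now prove the theorem.

**The instance.** Let $a=\min\{m,\lfloor n/k\rfloor\}$ and $\omega=1/(80k)$. Split $ak$ of the dual coordinates into $a$ blocks, and draw the bits of Appendix A.

Each block has primal variables $x\in\Delta_{k+1}$ and $t\in[0,1]^k$. Set
$$
f(x,t)=\frac1m\sum_{\text{blocks}}\Big[h(x)-\sum_jz_jx_j+\frac{\omega}{4k}\sum_jt_j^2\Big],\qquad \big(A(x,t)\big)_j=\frac1m\Big(x_j-\frac{t_j}{2k}\Big).
$$
The remaining rows of $A$ are zero, and $b=0$. The function $f$ is strongly convex. The dual objective is $\frac1m$ times the sum over the blocks of
$$
H(z-\lambda)+\frac1{2k}\sum_j\psi(\lambda_j),\qquad \psi(y)=\max_{t\in[0,1]}\Big\{ty-\frac{\omega t^2}2\Big\}.\tag{5}
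$$
By Lemma 2, and because $\psi'$ is $(1/\omega)$-Lipschitz, the function (5) is $L_0$-smooth with
$$
L_0=4\log(k+1)/\omega=320\,k\log(k+1).
$$

The dual has a minimizer in $[0,1]^n$. Raising a negative $\lambda_j$ to $0$ leaves $\psi(\lambda_j)=0$ and cannot increase $H(z-\lambda)$. For $\lambda_j\ge1$ we have $z_j-\lambda_j\le-\frac14<-\omega$, so by Lemma 2 the term $H(z-\lambda)$ is constant in $\lambda_j$ there. Since $\psi$ is nondecreasing, lowering such a $\lambda_j$ to $1$ cannot increase (5).

It suffices to treat $L=L_0$ and $R=1$. The general case follows on multiplying $f$ by $LR^2/L_0$ and $A$ by $LR/L_0$, which multiplies both errors by $LR^2/L_0$.

**Placing the blocks.** The public data depend neither on the bits nor on how blocks are assigned to components. They therefore fix the law of the index sequence. Assign the functions (5) to the $a$ indices with the smallest expected numbers of queries, and let all other components be zero. The chosen indices receive
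$$
T\le aN/m\le ak/18
$$
queries in expectation.

By Lemma 2, one window query with vector $-\lambda-\frac14\mathbf 1$ and $M_0=0$ determines the value, gradient and maximizer of (5). So Lemma 1 shows that any guesses computed by the algorithm satisfy
$$
\mathbb E\sum_j\operatorname{err}_j(y_j)\ge ak/32.\tag{6}
$$

**Dual outputs.** In each block we have
$$
H(z-\lambda)\ge\frac1k\sum_j(z_j-\lambda_j)_+-\omega,\qquad \psi(y)\ge y_+-\frac\omega2 .
$$
Evaluating (5) at $\lambda_j=(z_j)_+$ gives $\min\phi\le\frac1{2km}\sum_j(z_j)_+$. For every real $y$,
$$
2(z_j-y)_++y_+-(z_j)_+\ge\operatorname{err}_j(y).
$$
For good $j$ this follows from $(z_j-y)_++y_+\ge z_j$ and $z_j\ge\frac14$, and for other $j$ it is immediate. Combining these inequalities,
$$
\phi(\lambda)-\min\phi\ge\frac1{2km}\sum_j\operatorname{err}_j(\lambda_j)-\frac{5a\omega}{4m}.\tag{7}
$$

**Primal outputs.** Since $|z_j|\le1$, every $(x,t)\in\operatorname{dom}f$ satisfies
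$$
f(x,t)+\|A(x,t)\|_1\ge f(x,t)+\sum_jz_j\big(A(x,t)\big)_j\ge-\frac1{2km}\sum_jz_jt_j .
$$
Consider the feasible point with $t_j=1$ for good $j$, $t_j=0$ otherwise, and $x_j=t_j/(2k)$. It shows that $f^*\le-\frac1{2km}\sum_j(z_j)_++\frac{5a\omega}{4m}$. By (4),
$$
f(x,t)-f^*+\|A(x,t)\|_1\ge\frac1{2km}\sum_j\operatorname{err}_j(t_j/4)-\frac{5a\omega}{4m}.\tag{8}
$$
For fixed bits, the right side is affine in $t$ on its domain. When (8) is applied to the mean output, the expectation over the seed can therefore be moved outside the sum of losses.

**Conclusion.** Average (7) or (8) over the bits and use (6). The average error is at least
$$
\frac am\Big(\frac1{64}-\frac1{64k}\Big)\ge\frac a{128m}\ge\frac1{256}\min\Big\{1,\frac n{mk}\Big\}.
$$
Some realization of the bits gives at least this error. Multiplying by $LR^2/L_0$ proves the theorem. ∎

## Appendix C: Proofs for Theorem 2 and Corollary 1

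*Proof of Theorem 2.* Suppose that $N\le nk/18$.

**The instance.** Let $a=\lfloor(n-1)/k\rfloor$ and $\rho=1/(2nk)$. Note that $n/(2k)\le a\le n/2$. Take $p$ uniform, and set
$$
q_j=\rho\ \text{ for }j<n,\qquad q_n=1-(n-1)\rho\ge\tfrac12 .
$$

These data fix the law of the row sequence. Call the $a$ rows with the smallest expected numbers of queries *active*. Together they receive $T\le aN/n\le ak/18$ queries in expectation.

Give each active row $i$ its own block $J_i\subseteq\{1,\dots,n-1\}$ of $k$ columns, and draw the bits of Appendix A. For active $i$, set
$$
C_{ij}=1-G_j\ \text{ for }j\in J_i,\qquad C_{in}=\tfrac34 .
$$
All other entries of $C$ equal $1$.

**The oracle.** The oracle evaluates $\sigma_i$ and $\nabla\sigma_i$ after deleting the terms with
$$
\lambda_j-C_{ij}<\max_l(\lambda_l-C_{il})-\omega .
$$
The deleted terms sum to at most $ne^{-\omega/\eta}=\delta/2$ times the retained ones. The value error is thus at most $\eta\delta/2\le\delta$, and the gradient error is at most $\delta$ in $\|\cdot\|_1$.

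Answers for inactive rows do not depend on the bits. Since $\omega\le1/(2k)$, the answer for an active row is determined by one window query with $M_0=\max_{j\notin J_i}(\lambda_j+1-C_{ij})$. So (6) holds again.

**Plans.** Every $X\in\mathcal U(p,q)$ satisfies $X_{ij}\le\rho$ for $j<n$, and
$$
1-\langle C,X\rangle=\sum_{i\text{ active}}\Big[\frac{X_{in}}4+\sum_{j\in J_i}G_jX_{ij}\Big]\le\sum_{i\text{ active}}\Big[\frac1{4n}+\sum_{j\in J_i}z_jX_{ij}\Big].
$$
Define $X^*$ as follows. Each active row sends $\rho$ to every good column of its block. It sends its remaining mass, which is at least $k\rho$, to column $n$. This is possible because $a/n\le q_n$. The inactive rows fill all remaining capacity.

The plan $X^*$ attains equality above and maximizes the right side, so it is optimal. By (4),
$$
\langle C,X\rangle-\langle C,X^*\rangle\ge\rho\sum_{i\text{ active}}\sum_{j\in J_i}\operatorname{err}_j\Big(\frac{X_{ij}}{4\rho}\Big).\tag{9}
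$$

**Potentials.** Let
$$
M_i=\max_j(\lambda_j-C_{ij}),\qquad \phi_0(\lambda)=\sum_ip_iM_i-\langle q,\lambda\rangle .
$$
Linear programming duality gives $\min\phi_0=-\langle C,X^*\rangle$. Therefore
$$
\phi_0(\lambda)-\min\phi_0=\sum_{i,j}X^*_{ij}\,(M_i-\lambda_j+C_{ij}),
$$
and every term is nonnegative.

Put $y_j=\lambda_n-\lambda_j$. A block column $j$ that is not good receives its mass $\rho$ from inactive rows, and these entries contribute at least $\rho(y_j)_+$. For active $i$, the entry $(i,n)$ contributes at least
$$
k\rho\max_{j\in J_i}(z_j-y_j)_+\ \ge\ \rho\sum_{j\in J_i\text{ good}}(\tfrac14-y_j)_+ .
$$
Finally, $\phi_0\le\phi\le\phi_0+\eta\log n\le\phi_0+\omega$. Hence
$$
\phi(\lambda)-\min\phi\ge\rho\sum_j\operatorname{err}_j(y_j)-\omega.\tag{10}
$$

**Conclusion.** We have
$$
\frac{\rho\,ak}{32}=\frac a{64n}\ge\frac1{128k}>\epsilon+\omega .
$$
By (6), (9) and (10), the error averaged over the bits exceeds $\epsilon$ for either kind of output. So the guarantee fails for some $C$, a contradiction. ∎

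*Proof of Corollary 1.* Here $\omega\le(\alpha+2)\epsilon/4$. For small $\epsilon_0$ we thus have $k\ge2$ and $k=\Theta(1/\epsilon)$, which gives the lower bound.

For the upper bound, we estimate each row of $C$. Let $W$ be the set of columns not yet estimated. Query the point with $\lambda_j=0$ on $W$ and $\lambda_j=-2$ elsewhere, and write $\pi=\nabla\sigma_i(\lambda)$. For $j\in W$,
$$
C_{ij}=-\sigma_i(\lambda)-\eta\log\pi_j .
$$
If the reported entry satisfies $g_j\ge2\delta$, this formula recovers $C_{ij}$ within $\delta+\eta\log2\le\epsilon/2$. We then remove $j$ from $W$.

The cheapest column of $W$ has $\pi_j\ge1/n$, while every column left in $W$ has $\pi_j<3\delta\le n^{-2}$. So each query raises the smallest cost in $W$ by more than $\eta\log n=\epsilon/4$. A fixed schedule of $\lceil4/\epsilon\rceil$ queries per row therefore estimates all of $C$ within $\epsilon/2$. An optimal plan for the estimated matrix is an $\epsilon$-solution. ∎

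## Appendix D: Proof for Theorem 3

Mirror ranges are invariant under translation and under $K\mapsto-K$, so we work with $U$ in place of $K_2$. Note that $2^J=\Theta(n^{1/d})$.

### D.1 Lower Bounds

Parts (a) and (b) of the next lemma are standard; see [23] and [15].

**Lemma 3.** Let $K\subset\mathbb R^n$ be compact and convex.

(a) If $K$ contains a translate of $[-r,r]^n$, then $\Gamma(K)\ge nr^2/2$.

(b) If $\xi_1,\dots,\xi_N$ are independent and centered, with $\|\xi_t\|_1\le2$, then
$$
\mathbb E\max_{v\in K}\sum_t\langle\xi_t,v\rangle\le\sqrt{8N\,\Gamma(K)} .
$$

(c) If a random point of $K$ has covariance $\Sigma$, then $\Gamma_{\rm quad}(K)\ge(\operatorname{tr}\Sigma^{1/2})^2/(2n)$.

*Proof.* (a) Strong convexity gives
$$
\tfrac12w(v+re_j)+\tfrac12w(v-re_j)\ge w(v)+r^2/2 .
$$
Start at the center of the cube and move in each coordinate once, choosing the sign with the larger value.

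(b) Normalize $\min_Kw=0$. The conjugate $w^*(g)=\max_{v\in K}\{\langle g,v\rangle-w(v)\}$ is $1$-smooth with respect to $\|\cdot\|_1$, and $w^*(0)=0$. Adding one term at a time gives $\mathbb Ew^*(s\sum_t\xi_t)\le2Ns^2$ for $s>0$. The expectation in (b) is thus at most $(\max_Kw)/s+2Ns$. Optimize over $s$ and $w$.

(c) Let $Q$ be the Hessian of $w$. From $v^TQv\ge\|v\|_\infty^2$ we get $(Q^{-1})_{jj}\le1$ for all $j$. The range of $w$ is at least $\mathbb Ew(v)-w(\mathbb Ev)=\frac12\operatorname{tr}(Q\Sigma)$. By Cauchy–Schwarz,
$$
(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}(Q\Sigma)\operatorname{tr}(Q^{-1})\le n\operatorname{tr}(Q\Sigma).\qquad\blacksquare
$$

Both $K_1$ and $U$ contain the constant functions $\pm1$, so all four ranges are at least $\frac12$. We may therefore assume that $J$ is large.

**Cubes.** The set $K_1$ contains $[-2^{-J-1},2^{-J-1}]^Y$. Lemma 3(a) gives $\Gamma(K_1)=\Omega(n^{1-2/d})$.

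For $U$, let $\zeta$ be a smooth function supported in the ball of radius $\frac12$, with $\zeta(0)=1$. For a small constant $c>0$ and any $s\in[-1,1]^Y$, the function
$$
u(y)=\tfrac14\big(\|y\|_2^2+\langle\mathbf 1,y\rangle\big)+c\,4^{-J}\sum_{y'\in Y}s_{y'}\,\zeta\big(2^J(y-y')\big)
$$
is convex and has its gradient in $[0,1]^d$ on the unit cube. So $U$ contains a cube of radius $c\,4^{-J}$, and $\Gamma(K_2)=\Omega(n^{1-4/d})$.

**The cost $c_1$ in the plane.** We use the theorem of Ajtai, Komlós and Tusnády [1]. For two independent samples of $n$ uniform points in $[0,1]^2$, the shortest matching between them has expected total length $\Omega(\sqrt{n\log n})$.

Round the two samples to their nearest grid points $y_t$ and $y_t'$. This changes the length of any matching by $\mathcal O(\sqrt n)$. By Kantorovich–Rubinstein duality, the minimal $\ell_1$ length for the rounded points equals
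$$
\max_{v\in K_1}\sum_t\big(v(y_t)-v(y_t')\big).
$$
Lemma 3(b) with $\xi_t=e_{y_t}-e_{y'_t}$ gives $\Gamma(K_1)=\Omega(\log n)$.

**Quadratics for the cost $c_2$.** Functions with a kink along a hypersurface are hard to approximate linearly; compare the widths of ridge functions in [24]. We use a spherical kink.

Let $\chi(y)=(\frac1{16}-\|y\|_2^2)_+$, and let $\chi_{\rm per}$ be its periodization over $\mathbb Z^d$. This function is $\frac12$-Lipschitz. Moreover, $\chi_{\rm per}(y)+\|y\|_2^2$ is convex, since it is the maximum of $\|y\|_2^2$ and a family of affine functions.

Put $D=2^{J-1}$ and convolve $\chi_{\rm per}$ with the product Fejér kernel of order $D$. The result is
$$
P(y)=\sum_{\xi\in\mathbb Z^d}c_\xi e^{2\pi i\langle\xi,y\rangle},\qquad c_\xi=\widehat\chi(\xi)\prod_{l=1}^d\Big(1-\frac{|\xi_l|}D\Big)_+ .
$$
The kernel is a probability density, so $P$ inherits both properties of $\chi_{\rm per}$. For $s$ uniform on $[0,1]^d$, consider
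$$
u(y)=\tfrac14\big(P(y-s)+\|y\|_2^2+\langle\mathbf 1,y\rangle\big).
$$
This function is convex, and its partial derivatives lie in $[\frac18,\frac78]$ on the unit cube. It therefore defines a random point of $U$. Let $\Sigma$ be its covariance.

The frequencies with $c_\xi\ne0$ are distinct modulo $2^J$. So the principal submatrix of $\Sigma$ on $Y\cap[0,1)^d$ has the eigenvalues $2^{Jd}|c_\xi|^2/16$ for these frequencies $\xi\ne0$. By eigenvalue interlacing and Lemma 3(c),
$$
\Gamma_{\rm quad}(K_2)=\Omega\Big(\Big(\sum_{0<\|\xi\|_2\le D/2}|\widehat\chi(\xi)|\Big)^2\Big).\tag{11}
$$

The transform $\widehat\chi(\xi)$ is a nonzero multiple of $\|\xi\|_2^{-d/2-1}\mathrm J_{d/2+1}(\pi\|\xi\|_2/2)$, where $\mathrm J_\nu$ is the Bessel function [26, Chapter IV]. The Bessel asymptotics in the same chapter give
$$
\widehat\chi(\xi)=C_d\,\|\xi\|_2^{-(d+3)/2}\Big(\cos\big(\tfrac\pi2\|\xi\|_2-\vartheta_d\big)+\mathcal O(1/\|\xi\|_2)\Big)
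$$
for constants $C_d\ne0$ and $\vartheta_d$.

If $\xi_1\ge\|\xi\|_2/2$, then $\|\xi+e_1\|_2-\|\xi\|_2\in[\frac12,1]$. The phases at $\xi$ and $\xi+e_1$ thus differ by an amount in $[\pi/4,\pi/2]$. So one of the two cosines has absolute value at least $\sin(\pi/8)$.

This cone contains a constant fraction of the lattice points in every large dyadic shell. Hence the sum in (11) is $\Omega(\sum_{j=0}^J2^{j(d-3)/2})$. We obtain $\Omega(\log^2n)$ for $d=3$ and $\Omega(n^{1-3/d})$ for $d\ge4$.

### D.2 Upper Bounds

**Multilevel quadratics.** Let $Y_j$ be the grid of spacing $2^{-j}$. For $y\in Y_j\setminus Y_{j-1}$, let $\nu(y)\in\{0,1\}^d$ mark the coordinates of $y$ that are odd multiples of $2^{-j}$. Then $y\pm2^{-j}\nu(y)\in Y_{j-1}$. Define $D_0v=v|_{Y_0}$ and, for $j\ge1$,
$$
(D_jv)(y)=\tfrac12v\big(y+2^{-j}\nu(y)\big)+\tfrac12v\big(y-2^{-j}\nu(y)\big)-v(y).
$$
Induction on the level gives $\|v\|_\infty\le\sum_{j=0}^J\|D_jv\|_2$ for every $v\in\mathbb R^Y$.

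Suppose that $\|D_jv\|_2\le\tau_j$ on $K$. Put $\tau=\sum_j\tau_j$ and
$$
w(v)=\frac\tau2\sum_j\frac{\|D_jv\|_2^2}{\tau_j}.
$$
By Cauchy–Schwarz, $\|v\|_\infty^2\le2w(v)$, so $w$ is a mirror function. Thus $\Gamma_{\rm quad}(K)\le\tau^2/2$.

On $K_1$, each of the $\mathcal O(2^{jd})$ entries of $D_jv$ is $\mathcal O(2^{-j})$. We may take $\tau_j=\mathcal O(2^{j(d-2)/2})$, which gives the stated bounds for $d\ne2$.

On $U$, the entries of $D_ju$ are nonnegative for $j\ge1$. Fix $\nu$ and a line in direction $\nu$, and consider the points $y\in Y_j\setminus Y_{j-1}$ on it with $\nu(y)=\nu$. Their segments $[y-2^{-j}\nu,\,y+2^{-j}\nu]$ have disjoint interiors. Each entry equals $2^{-j-1}$ times the difference between the slopes of $t\mapsto u(y+t\nu)$ on the two halves of its segment.

These slopes are nondecreasing along the line and lie in $[0,d]$. So the entries on one line sum to at most $d\,2^{-j-1}$, and their squares sum to $\mathcal O(4^{-j})$. There are $\mathcal O(2^{j(d-1)})$ such lines, because each meets the boundary of the cube at a point of $Y_j$. We may therefore take $\tau_j=\mathcal O(2^{j(d-3)/2})$. This gives all the upper bounds on $\Gamma_{\rm quad}(K_2)$.

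**The cost $c_1$ in the plane.** Let $\bar v$ be the mean of $v$. Let $\mathcal E(v)$ be the sum of $(v(y)-v(y'))^2$ over the edges of the grid.

The grid Laplacian has an orthonormal basis of eigenvectors that are products of cosines, indexed by $\xi\in\{0,\dots,\sqrt n-1\}^2$. Their entries are at most $2/\sqrt n$ in absolute value. The eigenvalues are
$$
4\sin^2\frac{\pi\xi_1}{2\sqrt n}+4\sin^2\frac{\pi\xi_2}{2\sqrt n}\ \ge\ \frac{4\|\xi\|_2^2}n .
$$
Cauchy–Schwarz now gives
$$
\|v-\bar v\mathbf 1\|_\infty^2\le\Lambda\,\mathcal E(v),\qquad \Lambda=\sum_{\xi\ne0}\|\xi\|_2^{-2}=\mathcal O(\log n).
$$
Hence $w(v)=\bar v^2+\Lambda\,\mathcal E(v)$ satisfies $\|v\|_\infty^2\le2w(v)$ and is a mirror function. On $K_1$ we have $|\bar v|\le3$ and $\mathcal E(v)\le2n4^{-J}=\mathcal O(1)$. So $\Gamma_{\rm quad}(K_1)=\mathcal O(\log n)$.

**General mirror functions for the cost $c_2$.** We combine entropies across scales, following the idea of chaining in online learning [9].

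Bronshtein's theorem [6] states that uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^d$ have an $r$-net in the supremum norm of cardinality $\exp(\mathcal O(r^{-d/2}))$, for $r\le1$. For $0\le j\le J$, choose such a $4^{-j}$-net $\mathcal N_j\subset U$. Let $V_0=\mathcal N_0$, and for $j\ge1$ let
$$
V_j=\{u-u':\ u\in\mathcal N_j,\ u'\in\mathcal N_{j-1},\ \|u-u'\|_\infty\le5\cdot4^{-j}\}.
$$
For a constant $C'$, the members of $V_j$ have supremum norm at most $r_j=C'4^{-j}$, and $\log|V_j|\le H_j=C'2^{jd}$. Every $u\in U$ can be written as
$$
u=\sum_jv_j+\xi,\qquad v_j\in V_j,\qquad \|\xi\|_2\le\tau_*:=4^{-J}\sqrt n .
$$

Put $\tau_j=r_j\sqrt{H_j}$ and $\tau=\tau_*+\sum_j\tau_j$. Define
$$
w(u)=\tau\,\min\Big\{\sum_{j=0}^J\frac{r_j^2}{\tau_j}\,\mathrm{KL}(\mu_j\,\|\,\mathrm{unif}_{V_j})+\frac{\|\xi\|_2^2}{2\tau_*}\ :\ u=\xi+\sum_j\mathbb E_{v\sim\mu_j}v\Big\},
$$
where $\xi$ ranges over $\mathbb R^Y$ and $\mu_j$ over the probability vectors on $V_j$. As a Moreau envelope, $w$ is finite and differentiable.

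By Pinsker's inequality, the expression being minimized is $1$-strongly convex in $(\mu,\xi)$ for the norm given by
$$
\|(\mu,\xi)\|^2=\sum_j\frac{r_j^2}{\tau_j}\|\mu_j\|_1^2+\frac{\|\xi\|_2^2}{\tau_*}.
$$
Representations of two points $u$ and $u'$ satisfy
$$
\|u-u'\|_\infty\le\sum_jr_j\|\mu_j-\mu_j'\|_1+\|\xi-\xi'\|_2\le\sqrt\tau\,\|(\mu-\mu',\xi-\xi')\| .
$$
Taking convex combinations of optimal representations now shows that $w$ is $1$-strongly convex with respect to $\|\cdot\|_\infty$.

Using point masses for the $\mu_j$ gives $0\le w\le\tau^2$ on $U$. Since $\tau=\mathcal O(\sum_{j=0}^J2^{j(d-4)/2})$, we obtain the upper bounds on $\Gamma(K_2)$. Together with $\Gamma\le\Gamma_{\rm quad}$, this proves Theorem 3. ∎

## Appendix E: Proof for Corollary 3

We use the guarantee for non-Euclidean Katyusha [2, Algorithm 5], with the indicator of $K$ as its composite term. Let $F=\frac1n\sum_iF_i$, where the $F_i$ are convex and their smoothness constants have mean $\bar L$. Let $V$ be the Bregman divergence of a mirror function, and let $v^*$ minimize $F$ on $K$. After $S$ epochs from $v_0\in K$, each with $\mathcal O(n)$ component gradients and inner iterations, the expected error is
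$$
\mathcal O\Big(\frac{F(v_0)-F(v^*)}{S^2}+\frac{\bar L\,V_{v_0}(v^*)}{nS^2}\Big).
$$

Apply this to $F(v)=\phi(v+\eta\log q)$, with components
$$
F_i(v)=np_i\big(\sigma_i(\lambda)-\langle q,\lambda\rangle\big),\qquad \lambda=v+\eta\log q .
$$
By (3), $F$ has a global minimizer in $K$. The quadratic form of $\nabla^2\sigma_i$ is $1/\eta$ times a variance, so $\sigma_i$ is $(1/\eta)$-smooth and $\bar L\le1/\eta$.

Choose a mirror function $w$ with range at most $2\Gamma(K)$, and let $v_0$ minimize $w$ on $K$. Then
$$
V_{v_0}(v^*)\le w(v^*)-w(v_0)\le2\Gamma(K).
$$
Since $F$ is $2$-Lipschitz and $K$ has diameter $\mathcal O(1)$ in $\|\cdot\|_\infty$, we also have $F(v_0)-F(v^*)=\mathcal O(1)$. Hence
$$
S=\mathcal O\Big(\frac1{\sqrt\epsilon}+\sqrt{\frac{\Gamma(K)}{n\eta\epsilon}}\Big)
$$
epochs suffice. Multiplying by $n$ and substituting $\eta=\epsilon/(4\log n)$ gives the claim. ∎
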